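# Be Stubborn First, Ask Questions Later

Claude

*Autonomous unpublished manuscript*

### Checking the Stubborn Sets of Shared-Memory Models on the Reduced State Space

**Abstract.** The conditions that make stubborn sets correct refer to the full state space, so tools replace them by sufficient rules. This publication shows that the conditions can instead be checked afterwards, together with **AG EF** termination, on the reduced state space alone. The models consist of $k$ processes that share memory and wait by polling, and the sets consist of whole processes. Given a finite reduced state space built with arbitrary such sets, time $2^k$ times a polynomial suffices to decide whether all sets are persistent and the model is **AG EF** terminating. If each step reads or writes one variable, the same holds for the semantic conditions D1 and D2. Both problems are coNP-complete. For obstruction-free models, persistence can be checked in polynomial time. For them, the state space obtained by always using the shortest persistent prefix of a given process order can be built in time polynomial in its size, without static analysis and even if it has cycles. Finally, it is decidable whether an arbitrary finite subgraph represents all runs from all of its states, up to a given independence relation.

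## I. Introduction

A stubborn set method leaves out most of the paths of a state space. It is correct if the transitions that it fires commute with the paths that it leaves out. This is expressed by the conditions D1 and D2 of Section III, or by the closely related notion of persistence [6].

These conditions speak about precisely the part of the state space that is never constructed. Testing them in a single state is as hard as reachability in the full state space [3], and it is PSPACE-hard for 1-safe Petri nets [14]. So tools use rules that imply the conditions. A cautious rule loses reduction, and a wrong rule may lose errors without any warning. In the experiments of [13], the rules were written by the modeller and proven correct by hand.

Another assumption was treated very differently in [13]. A model is called **AG EF** terminating when termination never becomes impossible in it. Valmari showed that this assumption removes the ignoring problem, and that the tool can check it from the reduced state space. His check relies on D1 and D2.

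The present publication shows that *D1 and D2 can be checked in the same way*. This may seem circular, because a wrong set may cut away the paths that would reveal another wrong set. It turns out that the evidence for a shortest violation always survives.

The results concern $k$ processes that share memory and wait by polling. The full state space may be infinite. Stubborn sets consist of whole processes. The main results are the following.

- From a finite reduced state space, it can be decided whether all its sets are persistent and the model is **AG EF** terminating. The time is $2^k$ times a polynomial. If each step reads or writes one variable, persistence may be replaced by D1 and D2 themselves (Theorem 7). So the sets may come from any source, and every correct reduction of this form of an **AG EF** terminating model is accepted, however subtle the reason for its correctness.

- If each process can always terminate by running alone, then no rules are needed. Let each state order its processes in any way, and let an oracle pick the shortest persistent prefix of the order. If the resulting state space is finite, it can be constructed without the oracle, in time polynomial in its size and the number of transitions (Theorem 9).

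- It can be decided whether a given finite set of states contains a correct **AG EF** terminating reduced state space. So if a finite one exists, it can be found (Theorem 10).

- For an arbitrary finite subgraph, it is decidable whether every run from each of its states is represented in it, up to an independence relation (Theorem 11).

The checking problems are coNP-complete. Under the exponential time hypothesis, the factor $2^k$ cannot be replaced by $2^{o(k)}$ (Theorem 12).

The closest earlier work is dynamic partial order reduction [4], [1], which finds conflicts in explored executions instead of the program text. In its stateless form it requires acyclic state spaces, and its cost depends on the number of executions. Stateful versions were presented in [17], [16], and one for cyclic state spaces in [12]. They enlarge sets until a sufficient condition holds. They do not decide whether given sets are correct. The method of [11] also handles cycles, but it works on an unfolding. I am not aware of any earlier exact test whose cost depends on the reduced instead of the full state space. Finding a nearly smallest reduced state space is a different problem, which is NP-hard [7].

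Some ingredients of the proofs are old. Moving a transition to the front of a path and introducing a key transition are the standard steps of stubborn set theory [10]. The stopped processes of Section V resemble the frozen actions of [15], where the sets are assumed to be correct. Looking for a minimal violation among restricted executions is familiar from bounded channels [5] and weak memory [2]. Commutation that depends on values goes back to [9].

Section II illustrates the idea. Sections III and IV introduce the concepts. The check is developed in Section V and used for constructing sets in Section VI. Section VII deals with arbitrary subgraphs, and Section VIII with the limits of the approach.

## II. A Motivating Example

Consider the following model. The shared variables are initially 0, `c` is local, and `C` is a constant.

```
process 1:  v1 := 1;  v2 := 1;  v3 := 1
process 2:  c := v3;  if c = C then v1 := 2
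```

Assume that someone proposes to fire only process 1 in the first two states, and all processes from then on. If `C` is 1, this is correct, because process 2 cannot write to `v1` before process 1 has finished. If `C` is 0, the first set is wrong. The terminal state with `c` = 0 and `v1` = 1 is lost.

We would like to tell these cases apart by looking at the reduced state space. It does not help to search for a later write to `v1`, because one is found in both cases. Nor does it help to follow only the edges of process 2, because none starts at the initial state.

The question is what process 2 could do if process 1 were stopped. So let us declare process 1 stopped, but walk through its edges anyway *in those states where only stopped processes are fired*. If the sets of those states are correct, then such steps have no effect on the other processes. We call them ghost steps.

The first two steps are ghost steps. In the third state also process 2 is fired, so `v3 := 1` is not available as a ghost step. Process 2 reads 0. It arrives at `v1 := 2` if and only if `C` is 0, which is the right answer.

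Two issues remain. A process that waits for a stopped process may have to be stopped as well, which is the source of the factor $2^k$. Furthermore, we checked the first set by trusting the second. In a cyclic state space there is no last set to start from.

## III. Background on Stubborn Sets

A *model* has $k$ processes. A state consists of a local state for each process and the contents of a shared memory. Both may range over infinite sets. The initial state is $\hat s$. The finite set $T$ of transitions is partitioned among the processes, and $k \le |T|$.

Whether a transition is enabled depends only on the local state of its process. A transition together with a local state that enables it is an *operation*. The operation is *pending* whenever its process is in that local state. It maps the memory deterministically to new memory contents and a new local state of its own process. Waiting is modelled by polling. For instance, an attempt to take a reserved lock is an operation that changes nothing.

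A process is *live* if it has a pending operation. Otherwise it has terminated, and it stays so. A state without live processes is *terminal*. The model is **AG EF** terminating if each reachable state has a path to a terminal state. A deadlock on locks thus counts as a failure of **AG EF** termination.

A *run* from $s$ is a finite sequence $w$ of operations that can be executed in turn starting at $s$. It ends at the state $s\cdot w$. It *avoids* a set of processes if it contains none of their operations. An operation $a$ *commutes with $w$ at $s$* if $aw$ and $wa$ are runs from $s$ and end at the same state.

A *choice* for $s$ is a set $P(s)$ of live processes that is non-empty unless $s$ is terminal. These processes and their pending operations are *chosen* at $s$. The *reduced state space* is obtained by starting at $\hat s$ and executing only chosen operations. As in [13], its states, edges, and paths are called r-states, r-edges, and r-paths. It is **AG EF** terminating if each r-state has an r-path to a terminal state. A run from $s$ that avoids $P(s)$ is an *outside run*.

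The stubborn set at $s$ consists of the transitions of $P(s)$. The condition D0 demands that it contains an enabled transition if one exists, which holds by the definition of a choice. In the other two conditions, $t$ is in the set and $t_1,\ldots,t_n$ are not.

- **D1:** If $t_1\cdots t_n t$ leads from $s$ to $s'$, then so does $t\,t_1\cdots t_n$.
- **D2:** If $t$ is enabled at $s$ and $t_1\cdots t_n$ leads from $s$ to $s'$, then $t$ is enabled at $s'$.

**Theorem 1** (old, Theorems 1 and 3 of [13]). *Assume that D0, D1, and D2 hold at every r-state. Then every reachable terminal state is an r-state. The model is* **AG EF** *terminating if and only if the reduced state space is.*

In our models the conditions take a simple form.

**Lemma 2.** *D1 and D2 hold at $s$ if and only if every chosen operation commutes at $s$ with every outside run.*

*Proof:* An outside run does not change the local states of $P(s)$. So D2 always holds, and D1 holds for disabled transitions. Let $t$ be enabled. Commutation clearly implies D1.

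Conversely, apply D1 to each prefix of $t_1\cdots t_n$. Because $t$ changes no local state but its own, the other processes pass through the same local states whether $t$ is fired first or last. So they execute the same operations in both orders. ∎

In time bounds, executing an operation, comparing two states, and the membership tests of the next section count as one step each.

## IV. Hazards

We want to treat persistence and the semantic conditions with one proof. To this end, we describe the ways in which commutation may fail.

A *hazard system* assigns a set $\mathrm{Haz}(s,a)$ of operations to each state $s$ and each operation $a$ that is pending at $s$. It also assigns to each operation $x$ a set $\mathrm{Sh}(x)$ of operations, called its *shield*. A run $wx$ from $s$ is *hazardous for $a$* if $x\in\mathrm{Haz}(s,a)$ and $w$ contains no member of $\mathrm{Sh}(x)$. The following is required.

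- **H:** If a run from $s$ avoids the process of $a$ and has no prefix that is hazardous for $a$, then $a$ commutes with it at $s$.

Let $Q$ be a set of processes. A *violation of $Q$ at $s$* is a run from $s$ that avoids $Q$ and is hazardous for some pending operation of $Q$. If there is none, then $Q$ is *valid* at $s$. When $Q$ is not mentioned, it is $P(s)$. By H and Lemma 2, valid choices satisfy D1 and D2.

Our first hazard system is obtained from an *independence relation*. This is a symmetric relation that only relates operations of different processes, such that related operations commute wherever both are pending. Unrelated operations are *dependent*. In the *conflict system*, $\mathrm{Haz}(s,a)$ consists of the operations that are dependent on $a$, and all shields are empty. H follows by swapping adjacent operations. A choice is valid if and only if no outside run contains an operation that is dependent on a chosen one. This is persistence [6], also known as the condition C1 of ample sets [3]. Arbitrary operations are allowed here, including compare-and-swap.

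The second system is for *read/write models*. In them, the memory consists of variables, and there are two kinds of operations. A *write* stores a fixed value in a fixed variable and moves to a fixed local state. A *read* leaves the memory unchanged and moves to the local state $f(d)$, where $d$ is the value of a fixed variable and $f$ is the *function* of the read. Because an operation includes a local state, addresses and values may be computed from local data. A local step is a read with a constant function.

Let $a$ access the variable $v$, whose value at $s$ is $d$. The *exact system* is defined as follows.

- If $a$ is a read with function $f$, then $\mathrm{Haz}(s,a)$ consists of the writes to $v$ of values $c$ with $f(c)\ne f(d)$.
- If $a$ writes $c$, then $\mathrm{Haz}(s,a)$ consists of the writes to $v$ of other values, and the reads of $v$ whose function $g$ satisfies $g(c)\neq g(d)$.
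- The shield of a write is empty. The shield of a read consists of all writes to its variable.

**Lemma 3.** *The exact system satisfies H. A choice is valid in it if and only if it satisfies D1 and D2.*

*Proof:* Let $wx$ be a run from $s$ that avoids the process of $a$, and assume that $a$ commutes with every prefix of $w$, including $w$. We show that $a$ fails to commute with $wx$ if and only if $wx$ is hazardous.

The question is whether $ax$ and $xa$ lead from $s\cdot w$ to different states. This is possible only if both access $v$ and at least one of them writes. Let $d'$ be the value of $v$ at $s\cdot w$.

If $a$ reads and $x$ writes $c$, then the states differ exactly when $f(c)\ne f(d')$. Here $f(d')=f(d)$, because $a$ commutes with $w$. If both write, then the states differ exactly when the written values differ.

If $a$ writes $c$ and $x$ reads, then the states differ exactly when $g(c)\ne g(d')$. By the previous case applied to shorter prefixes, every write to $v$ in $w$ writes $c$. So $d'=c$ if $w$ contains a member of $\mathrm{Sh}(x)$, and $d'=d$ otherwise.

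By induction on the length, $a$ commutes with every prefix of a run if and only if no prefix is hazardous. This gives H and, with Lemma 2, the second claim. ∎

The model of Peterson's algorithm in [13] is a read/write model. Its most delicate rule lets customer `i` perform the test `T[j[i]] != i` alone when the test is true. The other customers may write to that variable, but only their own numbers. In the exact system these writes are not hazards, because $f(c)=f(d)$.

## V. Checking Stubborn Sets on the Reduced State Space

In this section the choices are arbitrary, and any hazard system may be used.

The vertices of the *stop graph* are the pairs $(r,F)$, where $r$ is an r-state and $F$ is a set of processes, called *stopped*. There are three kinds of edges.

- A *stop edge* leads from $(r,F)$ to $(r,F\cup\{i\})$, for any process $i$.
- A *real edge* leads from $(r,F)$ to $(r\cdot a,F)$, if $a$ is chosen at $r$ and its process is not in $F$.
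- A *ghost edge* leads from $(r,F)$ to $(r\cdot a,F)$, if $a$ is chosen at $r$ and $P(r)\subseteq F$.

The real and ghost edges with a fixed $F$ form a subgraph of the reduced state space, which we denote with $G_F$. Every non-terminal r-state has an outgoing edge in $G_F$. The graph $G_\emptyset$ is the reduced state space itself.

An *alarm for $Q$ at $s$* is a path from $(s,Q)$ to some $(r,F)$ together with an operation $x$ such that

- $x\in\mathrm{Haz}(s,a)$ for some operation $a$ of $Q$ that is pending at $s$,
- $x$ is pending at $r$ and its process is not in $F$, and
- no real edge of the path executes a member of $\mathrm{Sh}(x)$.

When $Q$ is not mentioned, it is $P(s)$. The first lemma implies that alarms are never false.

**Lemma 4.** *Let a path lead from $(s,Q)$ to $(r,F)$, and let $w$ be the sequence of operations on its real edges. Let $x$ be pending at $r$ and belong to a process outside $F$. Then $wx$ avoids $Q$. In time quadratic in the length of the path, one can either confirm that $wx$ is a run from $s$ or find a violation at an r-state on the path.*

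*Proof:* We traverse the path backwards. We maintain a run $u$ that starts at the current r-state and avoids the current stopped set. Initially $u=x$. A stop edge needs no action. A real edge adds its operation to the front of $u$.

Consider a ghost edge from $(r',F')$ that executes $a$. Then $u$ is a run from $r'\cdot a$, and it avoids $P(r')$, because $P(r')\subseteq F'$. We try to execute $u$ from $r'$. Assume that a prefix $u_1$ has been executed, none of its prefixes is hazardous for $a$, and $y$ is next. By H, $r'\cdot u_1a=r'\cdot au_1$, and $y$ is pending there. Because $a$ and $y$ belong to different processes, $y$ is also pending at $r'\cdot u_1$. So the execution continues until $u$ is exhausted or a hazardous prefix is found. Such a prefix is a violation at $r'$. ∎

The next lemma works in the opposite direction. It only assumes that *short* violations are absent, which is what breaks the circularity. Its local formulation and its last claim will be needed in Section VI.

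**Lemma 5.** *Let $F$ be a set of processes, $j$ a process outside $F$, $K$ a set of r-states, and $n\le\infty$. Assume the following.*

- **K1:** *Every r-edge that starts in $K$ and belongs to a process outside $F$ ends in $K$.*
- **K2:** *From each state of $K$ where $j$ is live, an r-path inside $K$ leads to a state where $j$ is chosen.*
- **K3:** *No state of $K$ has a violation that avoids $F$ and is shorter than $n$.*

*Let $w$ be a run from $r\in K$ that avoids $F$ and is shorter than $n$. Then the stop graph has a path from $(r,F)$ to some $(r',F')$ such that $r'\in K$, $j\notin F'$, and $j$ has the same local state at $r'$ as at $r\cdot w$. Its real edges only execute operations that occur in $w$.*

*If the paths in K2 can be taken from $G_F$, then such an $r'$ is also reachable from $r$ in $G_F$, with no claim about the operations.*

*Proof:* By K3 and H, at each state of $K$, the chosen operations commute with all outside runs that avoid $F$ and are shorter than $n$. K1 to K3 remain true if processes other than $j$ are added to $F$. We use induction primarily on $|w|$ and secondarily on the length of a shortest path from $r$ in K2.

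If $w$ contains no operation of $j$, then $r'=r$ qualifies. From now on $w$ contains one, so $j$ is live at $r$.

Assume first that $w$ does not avoid $P(r)$. Write $w=w_1aw_2$, where $a$ is the first operation of a process in $P(r)$. Then $a$ is pending at $r$, so it is chosen and commutes with $w_1$. Therefore $w_1w_2$ is a run from $r\cdot a$ to $r\cdot w$. We take the real edge that executes $a$. It stays in $K$ by K1, and the run has become shorter.

Assume now that $w$ avoids $P(r)$. Then $j\notin P(r)$. Let $a$ be the first operation of a shortest path in K2. It commutes with $w$. So $w$ is a run from $r\cdot a$ to $r\cdot wa$, where $j$ has the same local state as at $r\cdot w$. We stop the processes in $P(r)$ and take the ghost edge that executes $a$. The run $w$ avoids the new stopped set, $j$ is not in it, and the path in K2 has become shorter.

For the last claim, measure and follow the paths of K2 in $G_F$. In the latter case stop nobody, and take the first edge of the path whether it is real or ghost. ∎

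The reduced state space is *ignoring-free* if K2 holds for every process $j$ when $K$ is the set of all r-states. If it is **AG EF** terminating, then it is ignoring-free, because every live process must move on the way to a terminal state.

**Theorem 6.** *Assume that the reduced state space is ignoring-free. The choices at all r-states are valid if and only if no r-state has an alarm. If they are valid, then any set $Q$ of processes is valid at an r-state $s$ if and only if there is no alarm for $Q$ at $s$.*

*Proof:* Apply Lemma 4 to an alarm at $s$. Either it finds a violation, or $wx$ is a run from $s$ and thus itself a violation.

Conversely, let $wx$ be a shortest violation over all r-states, and let it start at $s$. Apply Lemma 5 to $w$, letting $K$ be all r-states, $F=P(s)$, $n=|wx|$, and $j$ be the process of $x$. At the end of the resulting path, $x$ is pending and $j$ is not stopped. The operations on the real edges occur in $w$, so they are not in $\mathrm{Sh}(x)$. This is an alarm.

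If all choices are valid, then Lemma 4 cannot find a violation on the path, and Lemma 5 applies with $n=\infty$ and $F=Q$. This gives the last claim. ∎

The assumption cannot be dropped. Let process 1 poll a variable until it is 1. Let process 2 simulate a Turing machine in its local state and write 1 if the machine halts. Choosing only process 1 yields a single r-state, and D1 holds there if and only if the machine does not halt. So D1 alone is undecidable. Together with **AG EF** termination it is decidable.

**Theorem 7.** *The following are equivalent.*

1. *The choices at all r-states are valid and the model is* **AG EF** *terminating.*
2. *The reduced state space is* **AG EF** *terminating and has no alarm.*

*If there are $N<\infty$ r-states and $m$ distinct operations are pending in them, this can be decided in time $O(2^k|T|mN)$.*

*Proof:* Valid choices satisfy D1 and D2. So item 1 implies by Theorem 1 that the reduced state space is **AG EF** terminating. Then Theorem 6 excludes alarms. Item 2 implies validity by Theorem 6, and the rest of item 1 by Theorem 1.

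**AG EF** termination of the reduced state space is checked by a backward search from the terminal states. The stop graph has $O(2^k|T|N)$ edges. For each of the $m$ operations $x$, we search it backwards from the vertices where $x$ is pending and its process is not stopped, skipping real edges in $\mathrm{Sh}(x)$. Whenever a vertex $(s,P(s))$ is reached, we test whether $x\in\mathrm{Haz}(s,a)$ for a chosen $a$. ∎

Always $m\le|T|N$. If the processes are finite automata, then $m$ is at most their total number of edges, however big the memory is. By Lemma 4, each alarm can be turned into an error message that shows an r-state whose set is wrong and a run that proves it.

## VI. Stubborn Sets Without Rules

We call a model *obstruction-free* if, from every reachable state, each process can terminate by a run that consists of its own operations. Lock-free data structures with clients that may stop are of this kind. Their state spaces may have cycles.

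For these models, ignoring need not be excluded in advance, and the factor $2^k$ can be avoided. An alarm at $s$ is *simple* if it consists of initial stop edges followed by a path in $G_F$, where $F$ is either $P(s)$ or the set of all processes but one. Simple alarms can be found with at most $k+1$ searches per r-state, and thus in time polynomial in $N$ and $|T|$.

**Theorem 8.** *Let the model be obstruction-free and the reduced state space finite. If there is no alarm, then the choices at all r-states are valid. If all shields are empty, it suffices that there is no simple alarm.*

*Proof:* We start with the second claim. We first show that for every $F$, each terminal strong component $K$ of $G_F$ consists of a terminal state.

Assume that it does not. Then some process is chosen in $K$. Let $j$ be such a process, taken from outside $F$ if possible. If $j\notin F$, then the r-edges of $j$ are real edges of $G_F$. Otherwise all r-edges that start in $K$ are ghost edges of $G_F$. In both cases, the r-edges of $j$ do not leave $K$. Because $K$ is strongly connected and termination is permanent, $j$ is live throughout $K$.

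Let $F_j$ consist of all processes but $j$. K1 holds for $F_j$. So does K2, with paths in $G_{F_j}$, because every r-edge from a state where $j$ is not chosen is a ghost edge of $G_{F_j}$.

Suppose that some violation starts in $K$ and avoids $F_j$. Let $wx$ be a shortest one, starting at $s$. It consists of operations of $j$, so $P(s)\subseteq F_j$. The last claim of Lemma 5 with $n=|wx|$ yields a simple alarm at $s$, contrary to the assumption. So K3 holds with $n=\infty$. We now apply Lemma 5 to a run by which $j$ terminates alone. It yields a state of $K$ where $j$ is not live, a contradiction.

Consequently, in each $G_F$, a terminal state is reachable from every r-state. Every live process is chosen on the way. So K2 holds for the set of all r-states, with paths in $G_F$. If a shortest violation $wx$ started at $s$, then the last claim of Lemma 5 with $F=P(s)$ and $n=|wx|$ would yield a simple alarm. This proves the second claim.

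For the first claim, repeat the argument on strong components with $F=\emptyset$, using the main claim of Lemma 5. It respects shields, so it yields an alarm where the argument above yielded a simple alarm. Hence the reduced state space is **AG EF** terminating, and Theorem 6 applies. ∎

Assume now that each state comes with an order of its live processes, given by any heuristic and available at unit cost. For a non-terminal $s$, let $P^*(s)$ be the shortest non-empty prefix of the order that is valid at $s$. It exists, because the set of all live processes is valid. We call the resulting reduced state space *ideal*. It is what a tool could construct if it had an oracle for validity.

**Theorem 9.** *Assume that the ideal state space has $N^*<\infty$ states. It can be constructed*

1. *in time polynomial in $N^*$ and $|T|$, if the model is obstruction-free and all shields are empty;*
2. *in time $2^k$ times such a polynomial, if the model is obstruction-free, or if it is* **AG EF** *terminating and its state space has no other cycles than self-loops.*

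*Proof:* Initially each choice at a non-terminal state consists of the first process of the order. We repeat the following. Construct the reduced state space. If some non-terminal r-state has only self-loops, add the next process to its choice. Otherwise search for an alarm, or a simple alarm in case 1. If one is found, obtain a violation by Lemma 4 and add the next process to the violated choice. If none is found, stop.

We show that always $P(s)\subseteq P^*(s)$. Then every r-state is an ideal state. A violated choice is not valid, so it is a proper prefix of $P^*(s)$. In all cases of the theorem the model is **AG EF** terminating, because in an obstruction-free model the processes can terminate one after another. By Theorem 1 the ideal state space is **AG EF** terminating, too. So a choice that yields only self-loops is also a proper prefix of $P^*(s)$.

Thus there are at most $kN^*$ rounds, each on at most $N^*$ states. A shortest alarm has at most $(k+1)N^*$ vertices, because the stopped set only grows. This gives the time bounds.

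When the algorithm stops, the choices are valid. For obstruction-free models this is Theorem 8. In the remaining case, every non-terminal r-state has an r-edge that is not a self-loop, and there are no other cycles. So the reduced state space is **AG EF** terminating, and Theorem 6 applies. A valid prefix that is contained in $P^*(s)$ equals $P^*(s)$. ∎

Theorem 9 does not cover Peterson's algorithm, whose waiting loops have several steps. The next theorem covers all models. It lets the modeller propose just a set of states, such as those found by a search with bounded buffers or with any other pruning.

**Theorem 10.** *Let $X$ be a finite set of states. In time $4^k$ times a polynomial in $|X|$ and $|T|$, one can find valid choices whose reduced state space is* **AG EF** *terminating and contained in $X$, or establish that there are none.*

*Proof:* A *candidate* is a pair $(s,P)$, where $s\in X$ and $P$ is a choice for $s$. We start with all candidates and apply two rules as long as possible.

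- Delete $(s,P)$ if an operation of $P$ leads from $s$ to a state that has no candidate.
- Delete the candidates of $s$ if the edges of the remaining candidates contain no path from $s$ to a terminal state.

If $\hat s$ has no candidate left, the answer is negative. Otherwise select, for each remaining non-terminal state, a candidate that contains the first edge of a shortest such path. The resulting reduced state space is in $X$ and is **AG EF** terminating. If it has no alarm, it is a solution by Theorem 7. Otherwise Lemma 4 yields a candidate that is not valid. We delete it and return to the two rules.

By induction on the deletions, no candidate that is used at an r-state of a solution is ever deleted. So a negative answer is correct. There are at most $2^k|X|$ deletions, and each costs $2^k$ times a polynomial. ∎

Apply the theorem for $n=0,1,2,\ldots$ to the states that are reachable in at most $n$ steps. This procedure halts if and only if the model has a finite, valid, **AG EF** terminating reduced state space. So any **AG EF** terminating read/write model that has a finite reduction by choices obeying D1 and D2 can be reduced automatically. No polynomial bound is claimed for this procedure.

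## VII. Checking Other Reductions

Not every reduction uses persistent sets. Source sets [1] are an example. In this section, the reduced state space is *any* finite subgraph of the full state space whose states are reachable from $\hat s$ within it. We fix an independence relation.

We write $w\sim w'$ if $w'$ is obtained from $w$ by swapping adjacent independent operations. If $w$ is a run from $s$, then so is $w'$, and it ends at the same state. A run $w$ from an r-state $s$ is *covered* if some r-path $\rho$ from $s$ satisfies $\rho\sim ww'$ for some $w'$. The subgraph is *complete* if every run from every r-state is covered.

For an **AG EF** terminating subgraph, completeness says precisely that the model is **AG EF** terminating and every run from an r-state to a terminal state is equivalent to an r-path. Indeed, a covered run can be continued to an r-state and then to a terminal state, and if it already ends at a terminal state, then $w'$ is empty. For the converse, continue the run to a terminal state.

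An operation $a$ is *initial* in $w$ if $w\sim aw_1$ for some $w_1$. A non-empty run $w$ from an r-state $s$ is *stuck* if there is no r-path $ga$ from $s$ such that $a$ is initial in $w$ and every operation of the sequence $g$ is independent of every operation of $w$. This can be tested with one search of the subgraph.

**Theorem 11.** *Let the subgraph have $N$ states, and let $m$ distinct operations label its edges. It is incomplete if and only if there is a stuck run of length at most $(2m+1)N$. So completeness is decidable.*

*Proof:* We call an r-path *marked* if each edge is designated real or ghost so that every ghost operation is independent of all later real operations. Then the ghosts can be moved to the end, so the real operations form a run. If $\rho\sim ww'$, then designating the occurrences from $w$ as real makes $\rho$ marked, and its real operations form a run that is equivalent to $w$.

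If a non-empty $w$ is covered, then the first real edge and the ghosts before it show that $w$ is not stuck. So a stuck run proves incompleteness.

Conversely, let $w$ be a shortest uncovered run over all r-states, starting at $s$. It is not empty. Suppose that it is not stuck because of $ga$, and let $w\sim aw_1$. The operations of $g$ commute with those of $w$, so $w_1$ is a run from the r-state $s\cdot ga$. It is shorter than $w$, so some r-path $\rho_1\sim w_1w'$ starts there. Then $ga\rho_1\sim wgw'$, a contradiction. So $w$ is stuck.

It remains to shorten it. Write $w=ux$, and let $j$ be the process of $x$. The run $u$ is covered by some marked r-path $\rho$. Call an edge of $\rho$ *new* if no earlier edge has the same operation and the same designation. There are at most $2m$ new edges. They split the rest of $\rho$ into at most $2m+1$ segments. We remove all cycles from each segment. The result $\rho'$ is a marked r-path with fewer than $(2m+1)N$ edges. It has the same new edges and the same last state as $\rho$. Let $u'$ be the run formed by its real operations.

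On a marked path, the real operations of $j$ precede its ghost operations. Consider the prefix that ends just before the first ghost edge of $j$, or the whole path if there is no such edge. Moving the ghosts of this prefix to its end shows that $j$ has the same local state after the prefix as after all real operations of the path. In $\rho$ and $\rho'$ this prefix ends at the same state, because the first ghost edge of $j$ is new. So $x$ is pending at $s\cdot u'$.

An operation is initial exactly when all operations before its first occurrence are independent of it. So whether a run from $s$ is stuck depends only on which operations it contains and on the order of their first occurrences. The shortening preserved these, and $\sim$ preserves being stuck. Therefore $u'x$ is stuck. ∎

## VIII. Lower Bounds and Discussion

In the next theorem, the input is a finite read/write model given by tables, together with an explicit **AG EF** terminating reduced state space. Operations of different processes are independent if they access different variables or both are reads. The exponential time hypothesis [8] implies that satisfiability of 3-CNF formulas with $n$ variables cannot be decided in time $2^{o(n)}$ times a polynomial.

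**Theorem 12.** *Each of the following questions is coNP-complete: whether all choices satisfy D1 and D2, whether all are persistent, and whether the reduced state space is complete. Under the exponential time hypothesis, none can be decided in time $2^{o(k)}$ times a polynomial.*

*Proof:* A negative answer is witnessed by an alarm with at most $(k+1)N$ vertices or by the stuck run of Theorem 11. So the problems are in coNP.

Let $\varphi$ be a 3-CNF formula with $n$ variables. The model has a helper, a master, and a process for each literal $\lambda$. So $k=2n+2$. All shared variables are initially 0. Below, `i` in the code of a literal is the number of its variable, and `await` is a read that keeps the local state unchanged while its condition is false.

```
helper:     z := 1;
            for i := 1 to n: await h[i] = 1; h[i] := 0

literal λ:  repeat
              await b[λ] ≠ 0, reading the value into c;
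              b[λ] := 0;
              if c = 1: h[i] := 1; await h[i] = 0
              if c = 3: terminate

call(λ,c):  b[λ] := c; await b[λ] = 0

master:     for each variable: pick one of its literals λ; call(λ,1)
            for each clause:   pick one of its literals λ; call(λ,2)
            z := 2;
            for each literal λ: call(λ,3)
```

The master forgets $\lambda$ after each call, and a literal forgets `c` after each round.

At $\hat s$ only the helper is chosen. When a literal has cleared `b[λ]` after reading 1, it and the helper are chosen until the helper has executed `h[i] := 0`. Then the literal alone is chosen for the one step that passes its `await`. Everywhere else all live processes are chosen.

Apart from self-loops and the picks of the master, at most one r-edge starts at each r-state. The branches of a pick merge when the call returns. So the number of r-states is linear in the size of $\varphi$, and the reduced state space is **AG EF** terminating.

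Consider a restricted choice other than the first. Its pending operations access `h[i]`. No outside run accesses `h[i]`, because the opposite literal is never called with 1, and the helper is either chosen or past round `i`. So the choice is valid in both hazard systems.

At $\hat s$, the only relevant hazard in either system is `z := 2`. Without the helper, a literal that has been called with 1 never answers again, while the other literals keep answering. So an outside run can reach `z := 2` if and only if one literal of each variable can be declared false so that every clause retains a literal. Hence all choices are valid if and only if $\varphi$ is unsatisfiable.

If $\varphi$ is satisfiable, then the outside run that ends with `z := 2` is stuck at $\hat s$. If it is not, consider any non-empty run $w$ from an r-state. Follow an r-path towards a terminal state until a process that occurs in $w$ is chosen. By persistence, each operation on the way is independent of those in $w$, so $w$ remains a run. At the end, the first chosen operation in $w$ is initial, again by persistence. So no run is stuck, and the reduced state space is complete by Theorem 11. ∎

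The results have limits. The models have no rendezvous, and waiting is polling, so releasing a lock conflicts with a process that may be waiting for it. D1 and D2 are decided exactly only for read/write models. With other operations it is persistence that is decided. The ideal state space of Theorem 9 depends on the given orders and need not be the smallest possible. The algorithms have not been implemented, so it is not known how much of the factor $2^k$ is paid on practical models.

Within these limits, the method of [13] no longer rests on any unchecked claim about D1 and D2. The modeller may guess the stubborn sets and hope that the model is **AG EF** terminating. If the reduced state space is finite, the tool finds out whether both are right.
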